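\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,hyperref,parskip}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\micro}{\operatorname{micro}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\lf}{\ell^{\mathrm f}}
\newcommand{\lb}{\ell^{\mathrm b}}

\title{Lower Bounds for the Within-Orbit Adaptive Leapfrog\\ No-U-Turn Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Within-Orbit Adaptive Leapfrog No-U-Turn Sampler (WALNUTS) halves the leapfrog step until the energy error over a macro step of length $h$ is at most $\delta$. The sampler is reversible, and experiments suggest that it copes well with poor initializations. We prove three limits on this robustness. First, at the tuning of its published cold-start experiment (jittered $h=d^{-1/4}$ and $\delta=0.3$), and for $d$ a large power of two, WALNUTS needs $\Omega(d^{1/2}/\log^2 d)$ transitions and $\Omega(d^{7/8}/\log^2 d)$ gradient evaluations to get from the mode of the standard Gaussian to distance $c\sqrt d$. With $\delta=h$, $O(d^{1/2})$ evaluations suffice. Second, on most Gaussians with frequencies in $[1,2]$, with $\delta\le1$ fixed and $h$ a large multiple of $d$, the published variants stay at the mode for exponentially many transitions. For $h=d^2$ and the original error criterion, the micro step count must be randomized over a factor of $d^{1/4}$ to remove this trap, and this exponent is sharp. Third, we construct one smooth log-concave density in the plane on which random walk Metropolis is geometrically ergodic but WALNUTS is not, whatever the mass matrix, macro step, threshold, finite maximum depth and upward randomization of the micro step count.
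\end{abstract}

\section{Introduction \& Motivation}

\paragraph{Local Step Size Adaptation}
The No-U-Turn Sampler (NUTS) \cite{HG} chooses the length of each Hamiltonian orbit automatically, but uses one leapfrog step size everywhere. WALNUTS, due to Bou-Rabee, Carpenter, Kleppe and Liu \cite{W}, removes this restriction. It cuts the orbit into macro steps of length $h$ and subdivides each one until its energy error is at most $\delta$. It then repeats the search backward from the end of the macro step, and the outcome enters the weights from which the next state is drawn.

The main theorem of \cite{W} is that this kernel is reversible. The experiments there suggest more: that a sampler tuned for the bulk of the target can be started in a difficult region and will refine its way out. We ask how much of this can be turned into a guarantee.

\paragraph{Two Obstructions}
The first obstruction is that a bound on each macro step does not bound the orbit. Away from equilibrium, consecutive energy errors can share a sign, and the search for the coarsest admissible step keeps each of them comparable to $\delta$. The weights then decay within about $1/\delta$ macro steps.

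The second is that the backward search can miss what the forward search detected. Both cover the same time interval \cite[Remark 3]{W}, but a coarse backward path does not return exactly to the starting point. If the difficulty is concentrated at that point, the coarse path is accepted, and the accurate forward step receives little or no weight.

\paragraph{Main Contributions}
Unless stated otherwise, the results hold for both energy criteria of \cite{W}.

\begin{itemize}
\item \textbf{A polynomial slowdown on the standard Gaussian (Theorem~\ref{thm:cold}).}
Start either published variant at the mode, with identity mass matrix, $\delta\le 1$, and a jittered, nonresonant macro step $h\in[d^{-1/4},d^{-1/6}]$. With high probability, reaching distance $c\sqrt d$ takes at least
\[
c\sqrt d\,\max\bigl\{(h/\delta)^{1/2},\ (\delta/h)^{3/2}/\log^2 d\bigr\}
\]
gradient evaluations. At the tuning of \cite[Section 4.2]{W} this is of order $d^{7/8}/\log^2d$. For comparison, leapfrog with the fixed step $d^{-1/2}$ reaches the typical shell in $O(\sqrt d)$ evaluations with bounded energy error. The choice $\delta=h$ also costs $O(\sqrt d)$, which is optimal in this range up to a factor of order $\sqrt{\log d}$.

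\item \textbf{An exponential trap on well-conditioned Gaussians (Theorem~\ref{thm:echo}).}
Let the frequencies be independent and uniform on $[1,2]$, let $\delta\le1$, and let the micro step count be randomized upward by a factor of at most $K\le cd^{1/4}$. If $h\ge CK^2d/\delta$, the expected probability of leaving the mode and the expected spectral gap are at most $Ch^3e^{-cd/K^4}$. The published variants have $K\le2$. For the range criterion, the exponent $1/4$ is sharp.

\item \textbf{A log-concave target that defeats every tuning (Theorem~\ref{thm:wall}).}
There is a smooth log-concave density on $\R^2$ on which WALNUTS has no spectral gap. This holds for every mass matrix, macro step, threshold and finite maximum depth, and for every upward randomization of the micro step count, including those with unbounded support. So the reversibility theorem of \cite{W} cannot be strengthened to geometric ergodicity on log-concave targets, even if the tuning may depend on the target.
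\end{itemize}

The first two results are asymptotic in $d$. They do not contradict the simulations in \cite{W}.

\paragraph{Related Work}
For fixed step sizes, slow escape from the Gaussian mode goes back to Christensen, Roberts and Rosenthal \cite{CRR}. Cold-start lower bounds for Metropolized samplers appear in \cite{LST}, and \cite{ZAC} avoids the problem by first constructing a warm start. Mixing bounds for NUTS from the Gaussian typical set are proved in \cite{BO,Gr}. Our nonresonance condition is of the kind used in \cite{BO}. Fixed-step HMC and NUTS fail to be geometrically ergodic for heavy or very light tails \cite{LBBG,Gr}. The sensitivity of gradient samplers to an oversized step is quantified in \cite{LZ}, and \cite{GLR} shows that state-independent randomization alleviates it. The step size failures in these papers are the ones that local adaptation is meant to cure. We know of no earlier mixing lower bound, or counterexample to geometric ergodicity, for WALNUTS.

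The closest work is by Tran, Kleppe and Bou-Rabee \cite{TKB}. They exhibit states at which the two searches disagree and propose error measures that make this rarer. Here the disagreement occurs for nearly all momenta at a given position, so refreshing the momentum does not help. It is well known that variable steps spoil the energy behavior of symplectic integrators \cite{CS} and that dyadic step selection is hard to make time-symmetric \cite{De}. Taking $\delta$ proportional to $h$ is the classical control of error per unit step \cite{Sh}.

\paragraph{Organization of Paper}
Section~\ref{sec:prelim} defines the sampler. Sections~\ref{sec:cold}, \ref{sec:echo} and~\ref{sec:wall} prove the three theorems and can be read independently. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Leapfrog Integrator}

Let $\mu\propto e^{-U}$ and $H(\theta,\rho)=U(\theta)+\frac12|\rho|_{M^{-1}}^2$, where $|v|_{M^{-1}}^2=v^\top M^{-1}v$. Write $\Phi_\eta$ for a leapfrog step of size $\eta$, and $\F(\theta,\rho)=(\theta,-\rho)$. If $(\theta',\rho')=\Phi_\eta(\theta,\rho)$, expanding both kinetic energies around the half-step momentum gives
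\begin{equation}\label{eq:energy}
\begin{aligned}
H(\theta',\rho')-H(\theta,\rho)={}&U(\theta')-U(\theta)-\tfrac12(\theta'-\theta)\cdot\bigl(\nabla U(\theta)+\nabla U(\theta')\bigr)\\
&+\tfrac{\eta^2}{8}\bigl(|\nabla U(\theta')|_{M^{-1}}^2-|\nabla U(\theta)|_{M^{-1}}^2\bigr).
\end{aligned}
\end{equation}
For quadratic $U$ the first line on the right vanishes. If also $M=I$, then
\begin{equation}\label{eq:shadow}
H-\tfrac{\eta^2}{8}|\nabla U|^2\quad\text{is conserved by }\Phi_\eta .
\end{equation}
For a coordinate with potential $\omega^2\theta^2/2$ and $\eta\omega<2$, the state at time $t=k\eta$ is (see \cite{BS})
\begin{equation}\label{eq:rot}
\omega\theta^{(k)}=\omega\theta\cos(t\nu_\eta)+\chi_\eta^{-1}\rho\sin(t\nu_\eta),\qquad
\rho^{(k)}=\rho\cos(t\nu_\eta)-\chi_\eta\,\omega\theta\sin(t\nu_\eta),
\end{equation}
where $\nu_\eta(\omega)=\frac2\eta\arcsin\frac{\eta\omega}2$ and $\chi_\eta(\omega)=(1-\eta^2\omega^2/4)^{1/2}$.

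\subsection{WALNUTS}

\paragraph{Micro step selection}
The \emph{probe} of length $g$ and \emph{level} $\ell$ from a state $z$ is the path $\Phi_{g/\ell}^k(z)$, $0\le k\le\ell$. Under the \emph{range criterion}, its error is the maximum minus the minimum of $H$ along the path. Under the \emph{endpoint criterion} \cite[Remark 1]{W}, its error is the absolute difference of $H$ between the two ends, which is no larger. Let $\micro(z,g)$ be the least $\ell\in\{1,2,4,\dots\}$ whose error is at most $\delta$.

The level actually used is drawn from a distribution $p(\cdot\mid\tilde\ell)$, where $\tilde\ell=\micro(z,g)$. As in \cite{W}, we always assume that it is supported on integers $\ell\ge\tilde\ell$. We say that $p$ has \emph{dispersion} at most $K$ if it is supported in $[\tilde\ell,K\tilde\ell]$. The variant WALNUTS-D takes $\ell=\tilde\ell$. The variant WALNUTS-R2P moves to the next level with probability $1/3$. It has dispersion at most $2$, whether the next level is read as $\tilde\ell+1$ or as $2\tilde\ell$.

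\paragraph{States and weights}
A transition from $\theta$ draws $\rho\sim\N(0,M)$ and sets $z_0=(\theta,\rho)$ and $w_0=1$. The macro lengths $g_j$ are i.i.d. They equal $h$ in the basic algorithm and are uniform on $[0.8h,1.2h]$ in the experiments of \cite{W}. For $j\ge0$, set
\[
\lf_j=\micro(z_j,g_j),\quad \ell_j\sim p(\cdot\mid\lf_j),\quad z_{j+1}=\Phi_{g_j/\ell_j}^{\ell_j}(z_j),\quad \lb_j=\micro(\F z_{j+1},g_j),
\]
\begin{equation}\label{eq:w}
w_{j+1}=w_j\,e^{-\Delta H_j}\,\frac{p(\ell_j\mid\lb_j)}{p(\ell_j\mid\lf_j)},\qquad \Delta H_j=H(z_{j+1})-H(z_j).
\end{equation}
States and weights with negative index come from an independent run of the same recursion from $\F z_0$, with the momenta flipped back. Any statement proved for $j\ge0$ therefore has a mirror image for $j\le0$. We may generate the whole sequence $z_j=(\theta_j,\rho_j)$ in advance.

\paragraph{Orbit and index selection}
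A block of indices $a{:}b$ has a \emph{U-turn} if $\rho_a\cdot M^{-1}(\theta_b-\theta_a)<0$ or $\rho_b\cdot M^{-1}(\theta_b-\theta_a)<0$. Start with $\calO_0=\{0\}$. The $k$th doubling proposes an adjacent block of $|\calO_{k-1}|$ indices, on a side chosen by a fair coin. If this block or one of its dyadic sub-blocks has a U-turn, the procedure stops. Otherwise the union $\calO_k$ is \emph{retained}, and the procedure stops if $\calO_k$ has a U-turn or $k=m_{\max}$. In particular, neither half of a retained orbit has a U-turn.

The selected index starts at $0$. When $\calO_k$ is retained, the selected index is replaced by $j\in\calO_k\setminus\calO_{k-1}$ with probability
\begin{equation}\label{eq:select}
\frac{w_j}{\max\bigl\{\sum_{i\in\calO_{k-1}}w_i,\ \sum_{i\in\calO_k\setminus\calO_{k-1}}w_i\bigr\}}\ \le\ \frac{w_j}{\max_{i\in\calO_k}w_i}\ \le\ w_j .
\end{equation}
The position at the final selected index is the next state of the chain.

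Let $r(\theta)$ be the probability that the final index is not $0$. The chain stays at $\theta$ with probability at least $1-r(\theta)$. Testing the Dirichlet form on the indicator of a set $S$ with $0<\mu(S)<1$ bounds the spectral gap:
\begin{equation}\label{eq:gap}
\gap\le\sup_{\theta\in S}r(\theta)\big/\mu(S^c).
\end{equation}

\subsection{Standard Tools}

Besides the inequalities of Bernstein and Azuma--Hoeffding, we use two classical results.

\emph{Van der Corput's lemma} \cite[Section VIII.1]{St}. Let $\Theta$ be smooth on an interval $I\subset[1,2]$, and let $a(\omega)$ be $1$ or $\omega^2$. Then $|\int_I a\,e^{i\Theta}|\le C\lambda^{-1}$ if $\Theta'$ is monotone and $|\Theta'|\ge\lambda$. The same integral is at most $C\lambda^{-1/2}$ in modulus if $|\Theta''|\ge\lambda$.

\emph{The Kolmogorov--Rogozin inequality} \cite{Ro}. If $\xi_1,\dots,\xi_d$ are i.i.d.\ and $\sup_x\Pr(|\xi_1-x|\le1)\le1-c$, then $\sup_x\Pr(|\sum_i\xi_i-x|\le1)\le C/\sqrt{cd}$.

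In Sections~\ref{sec:cold} and~\ref{sec:echo}, $d$ is large, $c$ and $C$ denote positive absolute constants, and $o(1)$ is uniform in the parameters as $d\to\infty$.

\section{Cold Starts in the Standard Gaussian}\label{sec:cold}

\paragraph{Geometry of a cold orbit}
From a start near the mode, $|\theta|^2$ grows for a quarter period. By \eqref{eq:shadow}, every macro step in that quarter raises the energy. We show that the energy builds up to order $\delta/h$ and comes back down only near multiples of the half period $\pi$. At those times the position is again near the mode.

\begin{assumption}\label{ass:cold}
The target is $\N(0,I_d)$ and $M=I$. The macro lengths are uniform on $[0.8h,1.2h]$. The distribution $p$ has dispersion at most $2$ and gives mass at least $1/3$ to each point of its support. Finally,
\[
d^{-1/4}\le h\le d^{-1/6},\qquad 0<\delta\le1,\qquad 2^{m_{\max}}h\ge1,\qquad \dist\bigl(\log_2(\pi/h),\Z\bigr)\ge\tfrac1{20}.
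\]
\end{assumption}

The last condition is nonresonance. Since $\log_2\pi=1.651\ldots$, it holds for $h=d^{-1/4}$ whenever $d$ is a power of two.

Let $s_0\le1/4$ be a small absolute constant. Implied constants in the three lemmas below do not depend on it. Consider a transition from a point with $|\theta|^2\le s_0d$. With probability at least $1-d^{-3}$,
\begin{equation}\label{eq:typ}
\bigl||\rho|^2-d\bigr|\le\sqrt d\log d\quad\text{and}\quad|\theta\cdot\rho|\le\sqrt d\log d .
\end{equation}
The lemmas are conditional on such a $\rho$ and concern indices $|j|\le13/h$. Put $\Lambda=|\rho|^2-|\theta|^2\in[d/2,2d]$, and let $t_j$ be the signed time elapsed at index $j$. A leapfrog step of size $\eta$ differs from a rotation by $O(\eta^3)$, so
\begin{equation}\label{eq:flow}
\theta_j=\theta\cos t_j+\rho\sin t_j+O(h^2\sqrt d),\qquad \rho_j=\rho\cos t_j-\theta\sin t_j+O(h^2\sqrt d).
\end{equation}

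\subsection{Energy Errors Along the Orbit}

Put $a_j=|\sin2t_j|$. Call the step from $j$ to $j+1$ \emph{regular} if $a_j\ge C_0h$, where $C_0$ is a large constant. Only $O(1)$ steps are irregular.

\begin{lemma}\label{lem:step}
For a regular step, $\Delta H_j$ has the sign of $\sin2t_j$, and
\[
c\delta\le|\Delta H_j|\le2\delta,\qquad \ell_j\ge c\,(dh^3a_j/\delta)^{1/2},\qquad \Pr\bigl(\lb_j\ne\lf_j\mid\text{earlier steps}\bigr)\le\frac{C\delta}{dha_j}.
\]
For every step, $|\Delta H_j|\le C$, and $\lf_j,\ell_j,\lb_j$ are at most $C(dh^3/\delta)^{1/2}$.
\end{lemma}

\begin{proof}
Write $g=g_j$. Let $\theta(t)=\theta_j\cos t+\rho_j\sin t$ and $q(t)=|\theta(t)|^2$. By \eqref{eq:typ} and \eqref{eq:flow},
\begin{equation}\label{eq:qprime}
q'(t)=\Lambda\sin2(t_j+t)+o(hd),\qquad 0\le t\le1.2h .
\end{equation}
By \eqref{eq:rot}, the matrix of a leapfrog path with step $\eta$ and duration $O(h)$ differs from the exact rotation by $O(\eta^2h^2)$ on the diagonal and $O(\eta^2h)$ off it. This pattern survives multiplication by matrices that are $O(1)$ on the diagonal and $O(h)$ off it.

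Take a probe with step $\eta=g/\ell$, either forward from $z_j$, or backward from $\F z_{j+1}$ with $\ell\le\ell_j$. By the previous paragraph, its positions have the form $\theta(t)+O(\eta^2h^2)\theta_j+O(\eta^2h)\rho_j$, with scalar coefficients and $t\in\{0,\eta,\dots,g\}$. Since $|\theta(t)\cdot\rho_j|\le Cd(a_j+h)$, their squared norms are
\begin{equation}\label{eq:probe}
q(t)+O\bigl(\eta^2hd\,(a_j+h)\bigr).
\end{equation}

Suppose the step is regular. Then $q$ is monotone, with $|q'|=\Lambda a_j(1+O(h/a_j))$. Put $E(g)=g^2|q(g)-q(0)|/8$, which is of order $dh^3a_j$. By \eqref{eq:shadow} and \eqref{eq:probe}, each of these probes has error
\begin{equation}\label{eq:err}
\ell^{-2}E(g)\,\bigl(1+O(\eta^2)\bigr)
\end{equation}
under either criterion, and $\Delta H_j$ has the sign of $q'$. As $dh^4\ge1\ge\delta$ and $C_0$ is large, level $1$ fails. So level $\lf_j/2$ fails, level $\lf_j$ passes, and $\lf_j\le\ell_j\le2\lf_j$. This gives the bounds on $|\Delta H_j|$ and $\ell_j$.

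If $\lb_j\ne\lf_j$, the two searches disagree at a dyadic level $\ell\le\lf_j$. At that level $\ell^{-2}E(g)=\delta(1+O(\eta^2))$, which forces $\eta^2\le C\delta/(dha_j)$. Hence $\log_4(E(g)/\delta)$ is within $C\delta/(dha_j)$ of an integer. The derivative of this function of $g$ lies in $[c/h,C/h]$, and $g$ is uniform on $[0.8h,1.2h]$. The probability bound follows.

For an irregular step, \eqref{eq:probe} shows that the energy change with micro step $\eta$ is $\frac{\eta^2}8(q(g)-q(0))+O(h^6d)$, and $h^6d\le1$. The first term is $O(1)$ at level $\lf_j$, because that level passes. It is no larger in modulus at level $\ell_j$. Finally, $|\theta|^2$ varies by $O(hd)$ along any probe, so every error is $O(\eta^2hd)$. This bounds the levels from above.
\end{proof}

\begin{lemma}\label{lem:profile}
There is an event $\mathcal E$ of probability at least $1-d^{-3}-C\delta\log d/(dh^2)$ on which $t_j=jh+o(1)$, every regular step has $\lb_j=\lf_j$, and
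\begin{equation}\label{eq:profile}
\log w_j\le C-\frac\delta h\Bigl(\frac{\dist(t_j,\pi\Z)}{16}-o(1)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The times $t_j$ are $0.8h$-separated, so the sum of $1/a_j$ over regular steps is at most $Ch^{-1}\log d$. By Lemma~\ref{lem:step}, some regular step has $\lb_j\ne\lf_j$ with probability at most $C\delta\log d/(dh^2)$. Put $b=\sqrt h\log d=o(1)$. By Hoeffding's inequality, $|t_j-jh|\le b$ for all $j$, except with probability $O(d^{-4})$.

We compare the increments with an idealized step. For $u\ge0$, draw $g$ uniformly from $[0.8h,1.2h]$. Let $\tilde\ell$ be the least dyadic level with $ug^3/(8\tilde\ell^2)\le\delta$, and draw $\ell\sim p(\cdot\mid\tilde\ell)$. Define
\[
\Psi(u)=\E\bigl[ug^3/(8\ell^2)\bigr]\in[0,\delta],\qquad f(t)=\operatorname{sign}(\sin2t)\,\Psi(\Lambda|\sin2t|).
\]
If $|\sin2t|\ge Ch$, then $\tilde\ell\ge2$, and so $|f(t)|\ge\delta/16$. The function $f$ is $\pi$-periodic and satisfies $f(\pi-t)=-f(t)$. Therefore
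\begin{equation}\label{eq:intf}
\int_0^tf=\int_0^{\dist(t,\pi\Z)}f\ \ge\ \frac\delta{16}\bigl(\dist(t,\pi\Z)-Ch\bigr).
\end{equation}

Suppose that $|t_j-jh|\le b$ and $|\sin2jh|\ge\sqrt b$, and let $t\in[jh,(j+1)h]$. The forward errors \eqref{eq:err} are then $(1+o(1))\Lambda|\sin2t|\,g^3/(8\ell^2)$. As in Lemma~\ref{lem:step}, $\lf_j$ equals the idealized level except with probability $o(1)$. Thus $\E[\Delta H_j\mid\text{earlier steps}]=f(t)+o(\delta)$.

The remaining regular steps number $o(1/h)$, and the irregular steps contribute $O(1)$. Regular increments are bounded by $2\delta$. By Azuma's inequality, their centered partial sums are at most $\delta h^{-1/2}\log d=o(\delta/h)$, except with probability $O(d^{-4})$. Hence
\[
H(z_j)-H(z_0)=h^{-1}\int_0^{jh}f+o(\delta/h)+O(1).
\]
The ratio in \eqref{eq:w} is $1$ at regular steps with $\lb_j=\lf_j$, and at most $3$ at irregular steps. Together with \eqref{eq:intf}, this proves \eqref{eq:profile}.
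\end{proof}

\subsection{Orbit Selection}

The bound \eqref{eq:profile} is too rough near $t=\pm\pi$. The next lemma shows that no retained orbit ends there.

\begin{lemma}\label{lem:orbit}
There is an absolute $\varepsilon\in(0,0.1)$ such that the following hold when $s_0$ is small.
\begin{enumerate}
\item[(a)] An orbit $\calO^*$ with $h|\calO^*|\in(0.4,0.8]$ is retained.
\item[(b)] On $\mathcal E$, every retained orbit lies in $|t|\le2\pi-0.2$, and neither of its endpoints has time within $\varepsilon$ of $\pm\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a block $a{:}b$ within $|t|\le1$, the vector $\theta_b-\theta_a$ is a positive combination of half-step momenta. Each has inner product at least $d(\cos^21-s_0-o(1))>0$ with $\rho_a$ and with $\rho_b$. So no such block has a U-turn, and doubling continues at least to the stated size.

(b) By \eqref{eq:typ} and \eqref{eq:flow}, for $i\in\{a,b\}$,
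\begin{equation}\label{eq:uturn}
d^{-1}\rho_i\cdot(\theta_b-\theta_a)=\cos t_i\,(\sin t_b-\sin t_a)+O(s_0)+o(1).
\end{equation}
Choose $k$ with $T=2^kh\in(\pi/2,\pi)$. Nonresonance gives $\sin2T\le-0.1$ and $T\le\pi-0.105$.

For a block of $2^{k+1}$ indices with midpoint time $m$, the two main terms in \eqref{eq:uturn} add up to $2\cos^2m\,\sin2T+o(1)$. Two adjacent such blocks have midpoints $m,m'$ with
\[
|\cos m|+|\cos m'|\ge|\sin(m'-m)|\ge0.1-o(1).
\]
One of them therefore has a U-turn. So no orbit of size $2^{k+2}$ is retained, and retained orbits lie in $|t|\le2T+o(1)$.

Suppose a retained orbit has right endpoint $b$ with $|t_b-\pi|\le\varepsilon$. It contains $0$, so it has size $2^{k+1}$. Its right half starts at $t_a=\pi-T+O(\varepsilon)$. For this half, the main term in \eqref{eq:uturn} with $i=a$ is $\frac12\sin2T+O(\varepsilon)$. For small $\varepsilon$ and $s_0$ the half has a U-turn, which is impossible. Left endpoints are symmetric.
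\end{proof}

\subsection{Cost of Leaving the Center}

\begin{theorem}\label{thm:cold}
There are absolute constants $s_0,c,C>0$ with the following property. Under Assumption~\ref{ass:cold}, start WALNUTS at $0$. Let $\tau$ be the number of transitions until $|\theta|^2>s_0d$, and let $\mathcal C$ be the number of gradient evaluations that they use.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$,
\[
\tau>\frac{c\,(\delta/h)^2}{\log^2d}\qquad\text{and}\qquad
\mathcal C\ge c\sqrt d\,\max\Bigl\{\Bigl(\frac h\delta\Bigr)^{1/2},\ \frac{(\delta/h)^{3/2}}{\log^2d}\Bigr\}.
\]
Up to this many transitions, the total variation distance to the target is $1-o(1)$.
\item[(ii)] If $\delta=h$ and $d$ is large, then $\tau\le C$ and $\mathcal C\le C\sqrt d$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider a transition from $|\theta|^2\le s_0d$ that satisfies \eqref{eq:typ}. The orbit $\calO^*$ contains at least $c/h$ macro steps with $a_j\ge c$. By Lemma~\ref{lem:step}, the transition costs at least $c(dh/\delta)^{1/2}$ evaluations.

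Let $N=c_1(\delta/h)^2/\log^2d$, where $c_1$ is small. If $N<1$, the first transition already gives the claim. Assume $N\ge1$, so that $\delta/h\ge c_1^{-1/2}\log d$. Put $L=C_1h\log d/\delta$ with $C_1$ large, and work on $\mathcal E$. Let $\calO_k$ be retained, and let $j\in\calO_k\setminus\calO_{k-1}$ have $u=\dist(t_j,\pi\Z)\ge L$. We claim that $w_j\le d^{-4}\max_{i\in\calO_k}w_i$.

If $u\ge\varepsilon$, this follows from \eqref{eq:profile} and $w_0=1$, once $c_1$ is small. If $u<\varepsilon$, Lemma~\ref{lem:orbit}(b) shows that the nearest multiple of $\pi$ lies within the time span of $\calO_k$. Walk from $j$ toward that multiple for as long as the steps are regular. The walk stays in $\calO_k$ and has at least $u/(1.2h)-C$ steps. Each step lowers $H$ by at least $c\delta$ and has ratio $1$ in \eqref{eq:w}. The claim follows for large $C_1$.

By \eqref{eq:select}, the final index has $\dist(t_j,\pi\Z)<L$, except with probability $d^{-3}$. In that case \eqref{eq:flow} gives
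\[
|\theta_j|^2\le|\theta|^2+2dL^2+2L\sqrt d\log d+Ch^2d\le|\theta|^2+CdL^2 .
\]
For small $c_1$ we have $CNL^2\le s_0$. So the first $\lfloor N\rfloor$ transitions stay in the ball unless an exceptional event occurs. The total probability of these events is at most
\[
CN\Bigl(d^{-3}+\frac{\delta\log d}{dh^2}\Bigr)\le\frac C{\log d},
\]
because $dh^4\ge1$. Hence $\tau>N$ with probability $1-o(1)$, and summing the costs bounds $\mathcal C$. The ball has target mass $o(1)$, which gives the statement on total variation.

(ii) Consider again one transition from the ball, on \eqref{eq:typ} and $\mathcal E$. It computes $O(1/h)$ macro steps by Lemma~\ref{lem:orbit}, so it costs $O(\sqrt d)$ by Lemma~\ref{lem:step}. All weights are at most $C$, by \eqref{eq:profile}.

The irregular steps with $0\le t_j\le1$ have $t_j=O(h)$. For them, \eqref{eq:qprime} and \eqref{eq:probe} give forward and backward errors $(1+o(1))\Lambda g^2(g^2+2t_jg)/(8\ell^2)$ at levels $\ell\le\ell_j$. As before, the two searches agree with probability $1-o(1)$. Thus, with probability $1-o(1)$, all weights with $|t_j|\le1$ are also at least $c$.

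By \eqref{eq:select}, the doubling that creates $\calO^*$ then selects an index with $0.08\le|t_j|\le1$ with probability at least some $c_2>0$. A later doubling selects any given index with probability at most $Ch$. So later doublings select an index with $\sin^2t_j\le4s_0$ with total probability at most $C(\sqrt{s_0}+h)$. Neither $c_2$ nor $C$ depends on $s_0$. For small $s_0$, the final index therefore has $\sin^2t_j>4s_0$ with probability at least $c_2/2$, and then $|\theta_j|^2>s_0d$. A bounded number of transitions raises the exit probability to $0.99$.
\end{proof}

\section{An Exponential Trap in Well-Conditioned Gaussians}\label{sec:echo}

\paragraph{Geometry of dephasing}
At the mode, all coordinates start their oscillations in phase. As they dephase, $|\nabla U|^2$ changes by order $d$, so the forward search requires $\eta^2d\lesssim\delta$. An exact reversal would bring the phases back together. But the numerical frequency $\nu_\eta(\omega)$ depends on $\eta$, and over a long macro step a coarser backward probe never realigns them. It sees only fluctuations of order $\sqrt d$, so it accepts a step that is larger by a factor of up to $d^{1/4}$.

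\begin{assumption}\label{ass:echo}
The potential is $U(\theta)=\frac12\sum_{i\le d}\omega_i^2\theta_i^2$, where the $\omega_i$ are i.i.d.\ uniform on $[1,2]$, and $M=I$. The macro lengths have any law on $[h/2,2h]$. Also $0<\delta\le1$ and $h\ge d/\delta$.
\end{assumption}

In this section the subscript $i$ denotes a coordinate. The lemmas concern the first macro step from $(0,\rho)$, with its length $g$ fixed. Probabilities are over the i.i.d.\ pairs $(\omega_i,\rho_i)$. Put $\eta_1=(32\delta/d)^{1/2}$.

\subsection{The Forward Search}

\begin{lemma}\label{lem:fwd}
Except with probability $Ce^{-cd}\log h$, every dyadic probe with step $\eta>\eta_1$ has error greater than $\delta$, and every probe with $\eta\le\eta_1/8$ has error less than $\delta$. In particular, $g/\eta_1\le\lf_0\le16g/\eta_1$.
\end{lemma}

\begin{proof}
Let $\sigma(\omega)=\sin^2(g\nu_\eta(\omega))$ if $\eta\omega<2$, and $\sigma(\omega)=1$ otherwise. At the end of the probe, $\omega_i^2\theta_i^2\ge\rho_i^2\sigma(\omega_i)$. In the stable case this follows from \eqref{eq:rot}. In the unstable case, $\theta_i/(\eta\rho_i)$ is the Chebyshev polynomial of the second kind of degree $\ell-1$, evaluated at $1-\eta^2\omega_i^2/2\le-1$. It therefore has modulus at least $1$.

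On the stable interval, the phase $g\nu_\eta$ has monotone derivative $g/\chi_\eta\ge g$. Van der Corput's lemma gives $\E\sigma(\omega_i)\ge\frac12-C/g$. By Bernstein's inequality and \eqref{eq:shadow}, the error is at least $\eta^2d/32$, except with probability $e^{-cd}$. There are $O(\log h)$ dyadic levels with $\eta>\eta_1$.

If $\eta\le\eta_1/8$ and $|\rho|^2\le2d$, then \eqref{eq:shadow} and \eqref{eq:rot} bound the error by $\frac43\eta^2d<\delta$.
\end{proof}

\subsection{The Backward Search}

Suppose that the forward step used micro step $\eta$ and that the backward probe uses a stable step $\eta'$. Put $\varphi=g\nu_\eta$ and $\psi=t\nu_{\eta'}$. By \eqref{eq:rot}, a coordinate of the backward probe at time $t$ satisfies
\begin{equation}\label{eq:back}
\omega\theta=\rho\,\bigl(\chi_\eta^{-1}\sin\varphi\cos\psi-\chi_{\eta'}^{-1}\cos\varphi\sin\psi\bigr).
\end{equation}

\begin{lemma}\label{lem:bwd}
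Let $1\le K\le cd^{1/4}$ and $h\ge CK^2d/\delta$. Let $\ell'$ be the dyadic level with $\eta'=g/\ell'\in(2K\eta_1,4K\eta_1]$. Except with probability $Ch^3e^{-cd/K^4}$, the following holds for every integer $\ell\in[g/\eta_1,16Kg/\eta_1]$: after a forward step at level $\ell$, the backward probe at level $\ell'$ has error at most $\delta/2$.
\end{lemma}

\begin{proof}
Here $\eta\le\eta'/2$ and $\eta'=o(1)$. The right side of \eqref{eq:back} is $\rho\,(\sin\Theta+O(\eta'^2))$, where $\Theta=\varphi-\psi$. On the event $|\rho|^2\le2d$, the backward probe therefore has
\[
|\nabla U|^2=\tfrac12\sum_i\omega_i^2\rho_i^2-\tfrac12S_t+O(\eta'^2d),\qquad S_t=\sum_i\omega_i^2\rho_i^2\cos2\Theta(\omega_i).
\]
The first sum does not depend on $t$. By \eqref{eq:shadow}, the error is at most
\begin{equation}\label{eq:bwderr}
\tfrac18\bigl(\eta'^2\max_t|S_t|+C\eta'^4d\bigr).
\end{equation}
The last term satisfies $C\eta'^4d=O(K^4\delta^2/d)$, which is at most $\delta$ by the bound on $K$.

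To bound $\E S_t$, use $\nu_\eta'=1/\chi_\eta$ and $\nu_\eta''=\eta^2\omega/(4\chi_\eta^3)$. If $t\ge g/2$, then
\[
\Theta''\le\frac{\omega}{4\chi_{\eta'}^3}\bigl(g\eta^2-t\eta'^2\bigr)\le-\frac{g\eta'^2}{16},
\]
and van der Corput's lemma gives $|\E S_t|\le Cd/(\eta'\sqrt g)$. If $t\le g/2$, then $\Theta'\ge g/4$ and $|\Theta''|\le Cg$. One integration by parts gives the smaller bound $Cd/g$. In both cases $\eta'^2|\E S_t|=O(K\sqrt{\delta d/h})$, which is at most $\delta$ by the bound on $h$.

The summands of $S_t$ are i.i.d.\ and bounded in modulus by $4\rho_i^2$. Since $\delta/\eta'^2\ge d/(512K^2)$, Bernstein's inequality gives
\[
\Pr\bigl(\eta'^2|S_t-\E S_t|>\delta\bigr)\le2e^{-cd/K^4}.
\]
There are $O(Kh\sqrt{d/\delta})=O(h^{3/2})$ values of $\ell$, and $O(h^{3/2})$ values of $t$. After a union bound, \eqref{eq:bwderr} is at most $3\delta/8$.
\end{proof}

The next lemma shows that the discrepancy is rarely much larger than $d^{1/4}$.

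\begin{lemma}\label{lem:anti}
Use the range criterion, let $K\ge1$, and fix a forward level $\ell\in[g/\eta_1,16g/\eta_1]$. The backward search returns a level below $\ell/K$ with probability at most $C(\log h/\sqrt d+\sqrt d/K^2)$.
\end{lemma}

\begin{proof}
Fix a dyadic level below $\ell/K$. Its step satisfies $\eta'\ge K\eta_1/16$. If $\eta'\le1/4$, consider a node of the backward probe at a time $t\in[1/4,1/2]$, and put $(A,B)=(\cos\psi,\ \chi_{\eta'}^{-1}\sin\psi)$. Otherwise consider the node after one step, and put $(A,B)=(1-\eta'^2\omega^2/2,\ \eta'\omega)$. In both cases $B\ge1/5$, and at this node $\omega\theta=\rho(A\chi_\eta^{-1}\sin\varphi-B\cos\varphi)$.

By \eqref{eq:shadow}, the energy at this node differs from that at the start of the probe by $\frac{\eta'^2}8\sum_i\xi_i$. Here $\xi_i=\omega_i^2\rho_i^2Q(\omega_i)$, with
\[
Q=B^2\prod_{\pm}(\cos\varphi-\kappa_\pm\sin\varphi),\qquad \kappa_\pm=\frac{A\pm1}{B\chi_\eta}.
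\]
Each factor in the product has modulus at least $|\cos(\varphi+\arctan\kappa_\pm)|$. In both cases $|\partial_\omega\kappa_\pm|\le C(1+|\kappa_\pm|)$, so these two phases have derivatives in $[g/2,3g]$. It follows that $|Q|\ge c$ on at least half of $[1,2]$. Since $\rho_i^2$ is independent of $\omega_i$, we get $\sup_x\Pr(|\xi_i-x|\le1)\le1-c$.

The probe can pass only if $|\sum_i\xi_i|\le8\delta/\eta'^2$. By the Kolmogorov--Rogozin inequality, this has probability at most $C(1+\delta/\eta'^2)/\sqrt d$. Now sum over the $O(\log h)$ dyadic levels.
\end{proof}

\subsection{The Dispersion Threshold}

\begin{theorem}\label{thm:echo}
There are absolute constants $c,C>0$ such that the following hold under Assumption~\ref{ass:echo} for large $d$. Expectations are over the frequencies.
\begin{enumerate}
\item[(i)] If $p$ has dispersion at most $K\le cd^{1/4}$ and $h\ge CK^2d/\delta$, then
\[
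\E\,r(0)\le Ch^3e^{-cd/K^4}\qquad\text{and}\qquad\E\gap\le Ch^3e^{-cd/K^4}.
\]
\item[(ii)] Use the range criterion, and let $h\le e^{c\sqrt d}$. If $K\ge Cd^{1/4}$ is a power of two and $p(\cdot\mid\tilde\ell)$ is uniform on $\{\tilde\ell,2\tilde\ell,4\tilde\ell,\dots,K\tilde\ell\}$, then $\E\,r(0)\ge c/\log K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On the events of Lemmas~\ref{lem:fwd} and~\ref{lem:bwd}, we have $K\lb_0\le K\ell'<g/\eta_1\le\ell_0$. So $p(\ell_0\mid\lb_0)=0$, and $w_j=0$ for all $j>0$. The same argument applies to $j<0$. This bounds $\E\,r(0)$.

For fixed frequencies, momentum and macro length, the argument uses finitely many strict inequalities between a probe error and $\delta$. These persist when the initial position moves slightly away from $0$. By Fatou's lemma, $\limsup_{\theta\to0}r(\theta)$ is at most the conditional probability of the exceptional events, given the frequencies. Apply \eqref{eq:gap} to small balls around $0$.

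(ii) By Lemma~\ref{lem:fwd}, $\lf_0$ takes one of at most five values with probability $1-o(1)$. Apply Lemma~\ref{lem:anti} to each of them. With probability at least $1/2$, a step at level $\lf_0$ then has $\lb_0\ge\lf_0/K$. Such a step also has $\lb_0\le\lf_0$, because the reversed probe has the same error. The level $\ell_0=\lf_0$ is drawn with probability $1/(1+\log_2K)$, and then $w_1\ge e^{-\delta}$. The same holds for $w_{-1}$. The first doubling is always retained, and no later doubling restores the index $0$.
\end{proof}

\begin{remark}
Take $\delta=0.3$ and $h=Cd$ with $C$ large. By Markov's inequality, outside a set of spectra of probability $e^{-cd}$, both published variants wait at the mode for at least $e^{cd}$ transitions on average. These targets have condition number at most $4$. By rescaling, every fixed $h$ is trapped in this way by a Gaussian whose standard deviations are of order $h/d$.

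Now take $\delta=0.3$ and $h=d^2$. Part (i) makes $\E\,r(0)$ smaller than any power of $1/d$ whenever $K=o((d/\log d)^{1/4})$. For the range criterion, part (ii) gives $\E\,r(0)\ge c/\log d$ with $K=O(d^{1/4})$.
\end{remark}

\section{A Log-Concave Target That Defeats Every Tuning}\label{sec:wall}

The two Gaussian obstructions depend on the tuning. The next one does not.

\paragraph{Geometry of the target}
Let $s_1=2$, $s_{n+1}=s_n^3$, $\bar x_0=1$, and $\bar x_n=s_n^4$ for $n\ge1$. Choose smooth convex functions $W,G$ on $\R$ that vanish on $(-\infty,0]$ and satisfy
\[
G'(u)=u^{1/4}\ \text{ for }u\ge1,\qquad W'=s_n\ \text{ on }[\bar x_{n-1},\ \bar x_n-1/s_{n+1}]\ \text{ for }n\ge1 .
\]
Thus $W'$ rises from $s_n$ to $s_n^3$ across a thin wall just before $\bar x_n$. Define
\begin{equation}\label{eq:U}
U(x,y)=W(x)+G(y)+G(-x-y).
\end{equation}
This function is smooth and convex. It grows superlinearly, since $\max(x,y,-x-y)\ge c|(x,y)|$.

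A particle that starts just inside a wall is pushed out at once, and the forward search must resolve this. At a suitable height $y$, the acceleration away from the wall then increases slightly during the flight. A single backward step uses only the final acceleration, so it stops just short of the wall and detects nothing.

\subsection{Setup}

Fix a mass matrix $M$, a threshold $\delta>0$, a finite $m_{\max}$, a distribution $p$, and a law for the macro lengths with compact support in $(0,\infty)$. Write $M^{-1}=(b_{ik})$.

The linear involution $(x,y)\mapsto(x,-x-y)$ preserves $U$ and replaces $b_{12}$ by $-b_{11}-b_{12}$. At least one of these two numbers is negative. Leapfrog paths and weights are equivariant under linear changes of coordinates, and we will not use the U-turn rule. So we may assume that $b_{12}=-\beta<0$. Since $\beta^2<b_{11}b_{22}$, there is $\gamma>0$ with
\[
\alpha_1=b_{11}-\beta\gamma>0\qquad\text{and}\qquad\alpha_2=b_{22}\gamma-\beta>0 .
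\]

For large $n$, put $s=s_n$, $J=s^3$, $\bar x=s^4$ and $\bar y=(\gamma s)^4$. We start from
\[
\theta\in S_n=[\bar x+1/J,\ \bar x+2/J]\times[\bar y,\bar y+1],\qquad|\rho|\le R .
\]
Constants may now depend on the tuning and on $R$, but not on $n$.

Within distance $O(J)$ of $S_n$, we have $|\nabla U|\le2J$ for large $n$. Paths of bounded duration therefore stay within distance $O(J)$. In that region
\[
G(-x-y)=0,\qquad G'(y)=\gamma s+O(1),\qquad cs^{-3}\le G''(y)\le Cs^{-3},\qquad s\le W'(x)\le J .
\]
Call a point of this region \emph{outside} if $x\le\bar x-1/J$. At outside points $U$ equals $V(x,y)=sx+G(y)+\text{const}$, and on $S_n$ we have $U-V=O(1)$. The acceleration under $V$ is $-s(\alpha_1,\alpha_2)+O(1)$.

Consider a fixed-step leapfrog path for $V$ in this region, of bounded duration, with speed at most $u$, where $u\ge s$. Along it,
\begin{equation}\label{eq:Verr}
\text{the energy varies by }O(s^{-3}u^2).
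\end{equation}
Indeed, the first line of \eqref{eq:energy} is $O(s^{-3}\eta^2u^2)$ per step, and the second line telescopes to $O(s\cdot s^{-3}u)$.

\subsection{The Two Searches at a Wall}

\begin{lemma}\label{lem:wallf}
For large $n$, $\lf_0\ge cJ$.
\end{lemma}

\begin{proof}
Consider a probe with step $\eta$. Put $v=\eta(J-s)/2$, and suppose that $v\ge v_0$ for a large constant $v_0$. Since $W'=J$ on $S_n$, the first half-step momentum equals that of the $V$-path from $(\theta,\rho-ve_1)$.

That path has $x$-velocity at most $-b_{11}v/2$ throughout. As $\eta\ge2v/J$, its first step lowers $x$ by at least $b_{11}v^2/J\ge3/J$. So all its nodes after the initial one are outside, and they coincide with the nodes of the probe. By \eqref{eq:Verr}, the probe gains energy at least
\[
\tfrac12b_{11}v^2-Cv-C-Cs^{-3}(v+s)^2 .
\]
This exceeds $\delta$ when $v_0$ and $n$ are large. Every passing probe therefore has $v<v_0$, and so $\eta\le C/J$.
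\end{proof}

\begin{lemma}\label{lem:wallb}
For large $n$ and every choice of $\ell_0\ge\lf_0$, we have $\lb_0=1$ and $|\Delta H_0|\le C$. For $1\le j<2^{m_{\max}}$, we have $\lf_j=\lb_j=1$ and $|\Delta H_j|\le C/s$.
\end{lemma}

\begin{proof}
Write $g=g_0$, $\ell=\ell_0$ and $\eta=g/\ell\le C/J$. Let $(x_k,y_k)$ be the position at time $t_k=k\eta$ within the first macro step. The $x$-acceleration there is
\[
f_k=-b_{11}W'(x_k)+\beta G'(y_k).
\]
It is always negative, so the sequence $x_k$ is concave. It is at most $-cJ$ while $x_k\ge\bar x$.

\emph{Leaving the wall.} Up to the first index with $x_k<\bar x$, we have $x_k\le x_0+Ct_k-cJt_k^2/2$. That index is thus reached by time $C/J$. By then $x$ has dropped by at least $1/J$, so concavity makes all later slopes at most $-c$. Hence all nodes with $t_k\ge C/J$ are outside.

During this initial period the force is $O(J)$. So the momentum stays $O(1)$, the displacement is $O(1/J)$, and $H$ changes by $O(1)$. Afterwards the path is a $V$-path with speed $O(s)$. By \eqref{eq:Verr}, $|\Delta H_0|\le C$.

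\emph{The flight.} The velocity at time $t$ is $-st(\alpha_1,\alpha_2)+O(1)$. Summing the half-step velocities gives
\[
y_k-y_\ell=(g-t_k)\bigl(\tfrac12\alpha_2s(g+t_k)+O(1)\bigr)\ge cs\,(g-t_k).
\]
Since $G''\ge cs^{-3}$ and $W'(x_\ell)=s$, it follows that
\begin{equation}\label{eq:force}
f_\ell-f_k\le CJ\,\mathbf 1\{t_k\le C/J\}-cs^{-2}(g-t_k).
\end{equation}

\emph{The backward probe.} Let $\dot x_\ell$ be the final $x$-velocity. The backward probe at level $1$ ends at $x''=x_\ell-g\dot x_\ell+\frac12g^2f_\ell$. Reversing the fine path gives
\[
x_0=x_\ell-g\dot x_\ell+\tfrac12g\eta f_\ell+\sum_{k=1}^{\ell-1}\eta t_kf_k .
\]
The coefficients of the accelerations add up to $g^2/2$. Subtracting, and using \eqref{eq:force},
\begin{equation}\label{eq:short}
x''-x_0=\sum_{k=1}^{\ell-1}\eta t_k(f_\ell-f_k)\le\frac CJ-\frac c{s^2}.
\end{equation}
As $J=s^3$, the probe ends outside for large $n$. Both of its nodes are then outside, so it is a $V$-step with speed $O(s)$. By \eqref{eq:Verr} its error is $O(1/s)$. Hence $\lb_0=1$.

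\emph{Later macro steps.} These start at $x\le\bar x-cs$ and move to the left with speed $O(s)$. They and their forward probes at level $1$ are $V$-paths. By the identity in \eqref{eq:short}, the backward probe at level $1$ ends at an $x$-coordinate within $O(s^{-2})$ of where the macro step began. So it is a $V$-step too. By \eqref{eq:Verr}, all these energy errors are $O(1/s)$.
\end{proof}

\subsection{Failure of Geometric Ergodicity}

We use two published criteria. By \cite[Theorem 5.1]{RT}, a chain with a non-atomic invariant law is not geometrically ergodic if its holding probability has essential supremum $1$. By \cite[Theorem 4.1]{JH}, random walk Metropolis with Gaussian increments is geometrically ergodic if $U$ is $C^1$, $\theta\cdot\nabla U(\theta)/|\theta|\to\infty$, and the probability that a proposal does not increase $U$ is bounded away from $0$ as $|\theta|\to\infty$.

\begin{theorem}\label{thm:wall}
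Let $\mu\propto e^{-U}$ with $U$ as in \eqref{eq:U}. Take any mass matrix, any $\delta>0$, any finite $m_{\max}$, any law of macro lengths with compact support in $(0,\infty)$, and any distributions $p(\cdot\mid\tilde\ell)$ on the integers $\ell\ge\tilde\ell$. Under either energy criterion,
\[
\sup_{\theta\in S_n}r(\theta)\to0\qquad\text{as }n\to\infty .
\]
Hence WALNUTS has spectral gap $0$ and is not geometrically ergodic. Random walk Metropolis with any nondegenerate centered Gaussian increment is geometrically ergodic for $\mu$.
\end{theorem}

\begin{proof}
Let $\theta\in S_n$ and $|\rho|\le R$. By Lemma~\ref{lem:wallb} and \eqref{eq:w},
\[
w_j\le C\,\frac{p(\ell_0\mid1)}{p(\ell_0\mid\lf_0)},\qquad1\le j<2^{m_{\max}} .
\]
Average over $\ell_0\sim p(\cdot\mid\lf_0)$. By Lemma~\ref{lem:wallf}, $\E w_j\le C\sum_{\ell\ge cJ}p(\ell\mid1)$. The same holds for negative $j$. By \eqref{eq:select},
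\[
\sup_{\theta\in S_n}r(\theta)\le\Pr(|\rho|>R)+C\sum_{\ell\ge cJ}p(\ell\mid1).
\]
Let $n\to\infty$ and then $R\to\infty$. The sets $S_n$ have positive mass tending to $0$. So \eqref{eq:gap} and \cite{RT} give the claims about WALNUTS.

For random walk Metropolis, convexity and superlinear growth give $\theta\cdot\nabla U(\theta)/|\theta|\to\infty$. The three linear forms $x$, $y$ and $-x-y$ sum to zero, so for large $|\theta|$ one of them is at most $-2$. An increment of length at most $1$ that decreases the other two does not increase $U$. These increments form one of three fixed sectors, each of positive probability. Hence \cite{JH} applies.
\end{proof}

\begin{remark}
Theorems~\ref{thm:echo}(i) and~\ref{thm:wall} use only that orbits have bounded length and that index $j$ is selected with probability at most $w_j$. Changing the U-turn rule therefore does not help. Both results also apply to multinomial selection, and to the adaptive HMC of \cite{TKB} with the energy criterion and an untruncated search that starts at level $1$.
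\end{remark}

\section{Conclusion \& Outlook}\label{sec:end}

An accurate macro step need not let the chain move. Its error may add to those of its neighbors, or the backward search may see no reason for the refinement. For Gaussian targets, the results point to two remedies: scale the threshold with the macro step, and spread the micro step count over a range that grows with the dimension. Theorem~\ref{thm:wall} shows that no tuning is a remedy for all log-concave targets. Three questions remain.

\begin{itemize}
\item \textbf{Upper bounds.} Theorems~\ref{thm:cold}(ii) and~\ref{thm:echo}(ii) concern leaving the center and leaving the mode. They are not mixing bounds, and we have not shown that the exponent $7/8$ is attained.
\item \textbf{Warm starts.} All three obstructions involve sets of small target mass. They do not settle the cost of reaching fixed accuracy from a warm start.
\item \textbf{Other error measures.} The flow-based criteria of \cite{TKB} evaluate the gradient at additional points. It is open whether any criterion on a fixed macro grid gives geometric ergodicity for all smooth log-concave targets.
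\end{itemize}

\end{document}
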